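# Global Convergence of Regularized Kernel Kullback–Leibler Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chazal, Korba and Bach proposed to approximate a distribution known through samples by gradient descent on a regularized kernel Kullback–Leibler divergence (KKL), and left its convergence open. We prove that their algorithm converges globally, with finitely many particles, finitely many samples, explicit steps and no injected noise. The target is any positive analytic density on the torus, and the bandwidth $\sigma$ lies below a threshold depending on the target. From a random start, $n$ particles driven by at least $n$ samples reach at time $t$ an expected divergence $\tilde O(1/t+1/n)$ from the true target, in polynomially many steps. The Gaussian kernel adds a term $e^{-c/\sigma^2}$, and the inverse multiquadric kernel adds none. The proof rests on a log-Sobolev inequality for covariance operators that is valid at discrete measures. For Matérn kernels we also show, at every bandwidth and for every fully supported target, that there are no spurious local minima and that the implicit scheme converges from every initial measure.

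## 1 Introduction

Many methods in sampling and generative modelling approximate a distribution $q$ by particles that move so as to decrease a discrepancy with $q$. Choosing the discrepancy involves a trade-off. The gradient flow of the Kullback–Leibler (KL) divergence converges under a log-Sobolev inequality, but the KL is infinite between disjoint point clouds. The maximum mean discrepancy (MMD) is easy to compute from samples, but its descent can stall. For smooth kernels and non-uniform targets, its published guarantees are local or conditional [Arbel et al., 2019; Chizat et al., 2026].

The KKL of Bach [2022] is the quantum relative entropy between kernel covariance operators. Chazal et al. [2024] regularized it, expressed it through Gram matrices, and observed that its particle descent outperforms that of the MMD. They list convergence as their first open question. The objective is not convex in the particle positions, and its Hessian is singular when two points meet.

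We answer this question on the torus, for their algorithm without modification, when the bandwidth is small enough for the target. The main step is to apply the Langevin generator of $q$ to the objective, and to show that the result is negative unless the particles are already close to $q$. This controls both the local minima and the trajectory. A second argument treats arbitrary bandwidths, for a different class of kernels.

Section 2 fixes the setting. Section 3 states the results on particle descent, and Section 4 those for arbitrary bandwidths. Section 5 compares them with earlier work. Complete proofs are in the appendix.

## 2 Regularized KKL and particle descent

**Notations.** We work on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with normalized Lebesgue measure. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the operator and trace norms, and $A+u$ for $A+uI$.

**Kernels.** Given positive even weights $(\lambda_\omega)_{\omega\in\mathbb Z^d}$ of sum one, let
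$$k(x,y)=\sum_\omega\lambda_\omega e^{i\omega\cdot(x-y)},\qquad \varphi(x)=\big(\sqrt{\lambda_\omega}\,e^{i\omega\cdot x}\big)_\omega,\qquad \Sigma_p=\int\varphi\varphi^*\,dp. \tag{1}$$
Except in Section 4, we take $\lambda_\omega\propto e^{-|\sigma\omega|^a}$ with $0<a\le2$. Up to periodization and normalization, $a=2$ gives the Gaussian kernel $e^{-|x-y|^2/4\sigma^2}$, and $a=1$ gives the inverse multiquadric $(\sigma^2+|x-y|^2)^{-(d+1)/2}$.

**Objective and algorithm.** For $\alpha\in(0,1)$, set
$$\mathrm{KKL}(p\|q)=\operatorname{Tr}\Sigma_p(\log\Sigma_p-\log\Sigma_q),\qquad \mathrm{KKL}_\alpha(p\|q)=\mathrm{KKL}(p\,\|\,\alpha p+(1-\alpha)q).$$
Let $\hat q$ be the empirical measure of an i.i.d. sample $y_1,\dots,y_m$ from $q$, and $\hat p_X$ that of $X=(x_1,\dots,x_n)$. The algorithm is
$$X_{l+1}=X_l-\gamma n\nabla F(X_l),\qquad F(X)=\mathrm{KKL}_\alpha(\hat p_X\|\hat q), \tag{2}$$
stopped if two points ever coincide. By Chazal et al. [2024, Proposition 6],
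$$F(X)=\operatorname{Tr}(K_X\log K_X)-\operatorname{Tr}(I_\alpha K\log K). \tag{3}$$
Here $K_X=(k(x_i,x_j)/n)_{ij}$, and $K$ is the Gram matrix of the vectors $\sqrt{\alpha/n}\,\varphi(x_i)$ and $\sqrt{(1-\alpha)/m}\,\varphi(y_j)$. The diagonal matrix $I_\alpha$ has $n$ entries $1/\alpha$ followed by $m$ zeros.

**Assumptions.** In Section 3, $q$ has a positive real-analytic density, and the constants $c,C,c_0,C_0$ depend only on $(q,d,a)$. With $c_0$ small enough and $C_0$ large enough, we assume that some $\Omega\ge2$ satisfies
$$\sigma^a\Omega^{(a-1)_+}\le c_0,\qquad(\sigma\Omega)^a\ge C_0\log\Omega,\qquad \Omega^{C_0}\le n\le m,\qquad e^{-m}\le\alpha\le c_0\Omega^{-d-1}. \tag{4}$$
The frequency cutoff $\Omega$ appears only in the analysis. The accuracy we reach is
$$r_n=\Omega^{2d+2}/n+e^{-c(\sigma\Omega)^a}.$$

## 3 Landscape and convergence of the regularized KKL descent

**Landscape.** Let $L=\Delta+\nabla\log q\cdot\nabla$ and $\mathbb L=\sum_iL_{x_i}$. Call $X$ *separated* if the $n+m$ points $x_i,y_j$ are at mutual distances greater than $e^{-m^3}$. This excludes only a tiny neighbourhood of the singularities of $F$.

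**Theorem 1.** *Assume (4). There are an event $\mathcal E$ of probability at least $1-1/m$ and a random variable $E\ge0$ with $\mathbb E[E]\le Cr_n$, both determined by the sample, such that on $\mathcal E$ every separated $X$ satisfies*
$$\mathbb LF(X)\le-c\,\mathrm{KKL}(\hat p_X\|q)+E .$$

At a critical point with positive semi-definite Hessian we have $\mathbb LF\ge0$. Hence every separated local minimizer of $F$ satisfies $\mathrm{KKL}(\hat p_X\|q)\le E/c$, whichever optimizer found it. The proof is in Appendix B.1.

*Sketch of proof.* The main term of $-\mathbb LF$ is a quantum Fisher information, which dominates the KKL. There is an error term because multiplication by $\nabla\log q$ is not self-adjoint in the feature space. A second-order expansion of the data-processing inequality bounds this error by a small multiple of the KKL itself, which avoids the usual smoothing bias. At a discrete measure the Fisher information is infinite, but its divergent part cancels against the self-interaction of the particles.

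**Convergence.** Our main result concerns the last iterate of (2).

**Theorem 2.** *Assume (4) and $e^{-m}\le\gamma\le m^{-15}$. Draw the initial particles i.i.d. from a density $p_0\le e^mq$, independently of the sample. Then, for $t=l\gamma\in(0,m]$,*
$$\mathbb E\,\mathrm{KKL}(\hat p_{X_l}\|q)\le C\left(\frac{\mathrm{KL}(p_0\|q)}{t}+r_n\right).$$
*If $d\ge2$, the same bound holds for the flow $\dot X=-n\nabla F(X)$.*

The target may be multimodal, $p_0$ may miss most of its mass, and nothing is assumed about the trajectory. The bound also controls the KL divergence between smoothed versions of the two measures [Bach, 2022, Section 4]. The proof is in Appendix B.2.

*Sketch of proof.* The relative entropy of the law of $X$ with respect to $q^{\otimes n}$ changes at rate $n\,\mathbb E[\mathbb LF]$. Since it stays nonnegative, Theorem 1 bounds the time average of the objective, which decreases along the iterations. The same computation bounds the density of $X$, so the iterates stay separated with high probability.

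**Corollary 3.** *There is $\sigma_0(q,d,a)>0$ such that Theorem 2 applies in the following cases, for $n$ large enough, $m\ge n$ and $\alpha\ge e^{-m}$.*

1. *If $a\le1$, $\sigma\le\sigma_0$ is fixed and $\alpha\le(\log n)^{-(d+2)/a}$, then $r_n=O((\log n)^{(2d+2)/a}/n)$.*
2. *If $a=2$, $\sigma\le\sigma_0$ and $\alpha\le\sigma^{2d+2}$, then $r_n\le\sigma^{-4d-4}/n+e^{-c/\sigma^2}$. Taking $\sigma$ a small multiple of $(\log n)^{-1/2}$ gives $r_n=O((\log n)^{2d+2}/n)$.*
3. *If $q$ is only positive and $C^\infty$, take $a=2$, $\alpha=1/n$ and $\sigma=n^{-\theta}$ with $\theta>0$ small. The bound then holds with $r_n=n^{-1+(2d+3)\theta}$.*

In particular, with $m=n$, analytic targets are reached at the Monte Carlo rate $1/n$, up to logarithms, in polynomially many steps.

## 4 Implicit descent at arbitrary bandwidth

Say that a kernel (1) is *localizing* if, for every nonempty open set, its RKHS contains a nonzero function vanishing outside that set. At every bandwidth, this holds for periodized Matérn kernels of any order, whose RKHS contains $C^\infty$. It also holds for $a<1$, by the existence of Gevrey bump functions.

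**Theorem 4.** *Let $k$ be localizing, $\alpha\in(0,1)$, and $q$ any probability measure with full support. Write $\mathcal F=\mathrm{KKL}_\alpha(\cdot\|q)$.*

1. *For every $r>0$ there is $\theta>0$ such that, for all $p$,*
$$\inf\{\mathcal F(p'):W_\infty(p,p')\le r\}\le(1-\theta)\mathcal F(p).$$
*In particular, $q$ is the only $W_\infty$-local minimizer of $\mathcal F$.*
2. *For every step $h>0$ and every $p_0$, the implicit scheme $p_{l+1}\in\arg\min_p\mathcal F(p)+W_2^2(p,p_l)/2h$ satisfies $\mathcal F(p_l)\to0$ and $p_l\to q$ weakly.*

The proof is in Appendix B.3.

*Sketch of proof.* Moving a mass $s$ into an adjacent empty region lowers $\mathcal F$ by an amount of order $s\log(1/s)$. If no region is nearly empty, then $(1-s)p+sq$ is reachable by short moves, and convexity applies. The first step has no analogue for an MMD with bounded kernel, whose first variation is bounded.

## 5 Related work

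**Kernel gradient flows.** For Sobolev MMDs on the torus, Chizat et al. [2026] prove global convergence in the Coulomb case and local convergence for smoother kernels. Lin and Rigollet [2026] obtain a global $o(1/t)$ rate for smooth kernels when the target is uniform. Both results concern the mean-field flow. The guarantees of Chen et al. [2025] for the (de)-regularized MMD assume regularity along the trajectory. We know of no earlier guarantee for algorithm (2).

**Entropy methods.** Using entropy as a second Lyapunov function is the flow interchange of Matthes et al. [2009], also used by Lin and Rigollet [2026]. Applying it to the joint law of deterministic particles is due to Banerjee et al. [2025], for Stein variational gradient descent; see also He et al. [2026]. Their algorithms need the score of $q$, and their bounds are time-averaged. Balasubramanian [2026] treats kernel-smoothed scores in this way, with time-averaged bounds conditional on the trajectory.

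**Quantum functional inequalities.** Lemma 7 combines the argument of Brannan et al. [2022] for the heat semigroup with a noncommutative Holley–Stroock change of measure in the spirit of Junge et al. [2019]. Lemma 8 is modelled on the IMS localization formula [Simon, 1983].

## 6 Conclusion

Regularized KKL descent converges globally from samples, at a nearly parametric rate. Several limitations remain. We work on the torus, the constants can be exponential in $d$ and in the oscillation of $\log q$, and the step size is far smaller than in practice. Theorem 4 removes the bandwidth restriction, but it excludes the Gaussian kernel and its constant $\theta$ is extremely small. We do not know whether explicit descent converges for wide kernels, or whether the term $e^{-c/\sigma^2}$ is necessary.

## A Additional background

For positive definite matrices $A,B$ and Hermitian $Y,Z$, let
$$\mathcal D(A\|B)=\operatorname{Tr}(A\log A-A\log B-A+B),$$
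$$\langle Y,Z\rangle_A=\int_0^\infty\operatorname{Tr}\big[Y(A+u)^{-1}Z(A+u)^{-1}\big]du=\frac d{ds}\Big|_{s=0}\operatorname{Tr}Y\log(A+sZ),$$
and let $\|\cdot\|_A$ be the associated norm. The function $\mathcal D$ is nonnegative, jointly convex, lower semicontinuous and homogeneous of degree one. It decreases under completely positive trace-preserving maps. These properties also hold for density operators on a Hilbert space [Lindblad, 1975; Ohya and Petz, 1993]. We use the following standard facts.

**(i)** If $\sum_iV_i^*V_i\preceq\theta I$ and $\Phi(A)=\sum_iV_iAV_i^*$, then
$$\mathcal D(\Phi A\|\Phi B)\le\sum_i\mathcal D(V_iAV_i^*\|V_iBV_i^*)\le\theta\,\mathcal D(A\|B).$$
For the second inequality, add one block to $A\mapsto\bigoplus_iV_iAV_i^*/\theta$ to make it trace-preserving.

**(ii)** Taylor's formula gives $\mathcal D(A\|B)=\int_0^1(1-s)\|A-B\|^2_{B+s(A-B)}ds$. Letting $A\to B$ in (i) yields $\|\Phi Y\|_{\Phi B}^2\le\theta\|Y\|_B^2$.

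**(iii)** We have $\langle B,Y\rangle_B=\operatorname{Tr}Y$. If $A\preceq\theta B$, then $\log A\preceq\log B+\log\theta$, $\|Y\|_B^2\le\theta\|Y\|_A^2$ and $|\langle A,Y\rangle_B|\le\theta\|Y\|_1$.

**(iv)** If $D$ is skew-Hermitian, then $\operatorname{Tr}([D,Y]\log A)=-\langle Y,[D,A]\rangle_A$. This follows by differentiating $\log(e^{sD}Ae^{-sD})=e^{sD}(\log A)e^{-sD}$.

**(v)** If $\bar A=\sum_iw_iA_i$ is a convex combination, Donald's identity [Ohya and Petz, 1993] states that
$$\sum_iw_i\mathcal D(A_i\|B)=\mathcal D(\bar A\|B)+\sum_iw_i\mathcal D(A_i\|\bar A).$$

## B Proofs

### B.1 Proof of Theorem 1

The constants $c,C$ below do not depend on $c_0,C_0$. We decrease $c_0$ and increase $C_0$ finitely many times, so $m$ may be assumed large. Put
$$R=(\sigma\Omega)^a,\qquad\kappa=2\sigma^a\Omega^{(a-1)_+}\le2c_0 .$$
By (4), $1/\sigma\le\Omega$ and $R\le\kappa\Omega/2\le\Omega$.

Write $\hat p=\hat p_X$, $\rho=\Sigma_{\hat p}$, $\tau=\Sigma_q$, $\hat\tau=\Sigma_{\hat q}$, $\Gamma=\alpha\rho+(1-\alpha)\hat\tau$ and $\Lambda=\operatorname{diag}(\lambda_\omega)$. Since $\Lambda$ is the covariance operator of the uniform measure, $c\Lambda\preceq\tau\preceq C\Lambda$. The diagonal of $\rho$ is $\Lambda$. Jensen's inequality and comparison of sums with integrals give
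$$(\rho^{1/2})_{\omega\omega}\le\lambda_\omega^{1/2},\qquad\sum_\omega(1+|\omega|)^4\lambda_\omega^{1/2}\le C\Omega^C,\qquad\sum_\omega|\omega|^j\lambda_\omega\le C\Omega^j\quad(j\le4). \tag{5}$$

Let $\Pi=\varphi\varphi^*$, $D_j=\operatorname{diag}(i\omega_j)$ and $b_j=\partial_j\log q$. Then $\partial_j\varphi=D_j\varphi$ and $\partial_j\Pi=[D_j,\Pi]$. Define
$$J_j=\int(\partial_j+b_j)\Pi\,d\hat p=[D_j,\rho]+\Sigma_{b_j\hat p}.$$
Direct computation and integration by parts give
$$\mathbb L\rho=\sum_j[D_j,J_j],\qquad[D_j,\tau]=-\Sigma_{b_jq}. \tag{6}$$

For $u>0$, we use the smooth approximation of $F$ given by
$$F_u=\operatorname{Tr}\phi_u(\rho)-\operatorname{Tr}\rho\log(\Gamma+u),\qquad\phi_u(s)=(s+u)\log(s+u)-u\log u.$$
For any smooth function $f$ of $\rho$, writing $\partial_{ij}$ for the derivative in the $j$-th coordinate of $x_i$,
$$\mathbb Lf(\rho)=f'(\rho)[\mathbb L\rho]+\sum_{i,j}f''(\rho)[\partial_{ij}\rho,\partial_{ij}\rho]. \tag{7}$$

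#### B.1.1 Intermediate result 1: The sample and the frequency cutoff

**Lemma 5.** *Let $u_0=\exp(-m^{a/(10d)})$. Let $\mathcal E$ be the event that $\hat\tau+u_0\succeq c\Lambda$ and that the $y_j$ are at mutual distances greater than $e^{-m^3}$. Then $\mathbb P(\mathcal E)\ge1-1/m$.*

*Proof.* Let $P'$ project on the $N'\le Cm^{1/4}$ frequencies $|\omega|\le m^{1/(4d)}$. By Hoeffding's inequality, outside an event of probability $Cme^{-c\sqrt m}$, all Fourier coefficients of $\hat q-q$ of order at most $2m^{1/(4d)}$ have modulus at most $\min q/(2N')$. Then $P'\hat\tau P'\succeq\frac12(\min q)P'\Lambda$.

Since $\sigma m^{1/(4d)}\ge m^{1/(8d)}$, the tail $\|\varphi-P'\varphi\|^2$ is at most $u_0/2$. Integrating
$$|\langle g,\varphi\rangle|^2\ge\tfrac12|\langle g,P'\varphi\rangle|^2-\tfrac12u_0\|g\|^2$$
against $\hat q$ gives the operator inequality. The distance condition fails with probability at most $Cm^2e^{-m^3}$. ∎

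Let $P$ project on the $N\le C\Omega^d$ frequencies $|\omega|\le\Omega$.

**Lemma 6.** *For $g\in\{b_1,\dots,b_d,q^{-1/2}\}$ there are $N\times N$ matrices $M_g,T_g$ such that $T_g$ is Hermitian with spectrum in $[\min g,\max g]$, $\|M_g-T_g\|\le C\kappa$, and*
$$\|M_gP\varphi-gP\varphi\|_{C^1}+\|\varphi-P\varphi\|_{C^2}\le C\Omega^Ce^{-cR}. \tag{8}$$

*Proof.* For small $\kappa$, analyticity gives
$$\|g\|_*:=\sum_\zeta(1+|\zeta|)e^{\kappa|\zeta|}|\hat g(\zeta)|\le C. \tag{9}$$
This is our only use of analyticity. Let $T_g=(\hat g(\omega'-\omega))_{\omega,\omega'}$ be the Toeplitz matrix of $g$, and $M_g=\Lambda^{1/2}T_g\Lambda^{-1/2}$. The map $\omega\mapsto|\sigma\omega|^a$ is $\kappa$-Lipschitz on the integer points of the ball. Hence $|\sqrt{\lambda_\omega/\lambda_{\omega+\zeta}}-1|\le\kappa|\zeta|e^{\kappa|\zeta|}$ there, and Schur's test bounds $\|M_g-T_g\|$.

The $\omega$-th coordinate of $gP\varphi-M_gP\varphi$ is
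$$\sqrt{\lambda_\omega}\sum_{|\omega'|>\Omega}\hat g(\omega'-\omega)e^{i\omega'\cdot x}.$$
If $|\omega|\le\Omega/2$, the sum has $C^1$ norm at most $C\Omega e^{-\kappa\Omega/2}\le C\Omega e^{-R}$. Otherwise it has $C^1$ norm at most $C\Omega$, and we use $\sum_{|\omega|>\Omega/2}|\omega|^4\lambda_\omega\le C\Omega^Ce^{-cR}$. This tail bound also controls $\varphi-P\varphi$. ∎

Fix $\beta=e^{-c_1R}$, with $c_1\le1$ small enough that (8) is at most $\beta^{10}$. Then $u_0\le\beta$ and $\log(1/\beta)\le\Omega$. We write $\varepsilon$ for any quantity bounded by $C\Omega^C\beta^{1/8}$; by (4), it is at most $e^{-cR}$. The Fisher information of the particles is
$$\mathcal I=\sum_j\|J_j\|^2_{\rho+\beta}.$$

By the resolvent formula, the first three derivatives of both terms of $F_\beta$ in $(\rho,\hat\tau)$ are at most $C\beta^{-3}$ for the trace norm. By (7) and (8), replacing $\varphi$ by $P\varphi$ therefore changes $F_\beta$, $\mathbb LF_\beta$ and $\mathcal I$ by at most $\varepsilon$.

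**We make this replacement in B.1.2–B.1.4.** All operators there are $N\times N$ matrices, $O(\cdot)$ refers to the operator norm, and (6) still holds. Define
$$A=\rho+\beta,\qquad B=\tau+\beta,\qquad\hat B=\Gamma+\beta,\qquad\mathcal D=\mathcal D(A\|B),\qquad\delta=\|\hat\tau-\tau\|_B .$$
The three matrices have the same trace. Since $\langle\varphi,\Lambda^{-1}\varphi\rangle=N$, we have $\Pi\preceq N\Lambda$ and $A\preceq CNB$. By (ii) and (iii),
$$\|Y\|_B^2\le CN\|Y\|_A^2,\qquad\|A-B\|_B^2\le CN\mathcal D. \tag{10}$$
Any Hermitian $Y=O(\beta)$ satisfies $\|Y\|^2_{A'}\le CN\beta$ whenever $A'\succeq c\beta$.

Finally, $\|\Pi(x)\|_B^2\le\int_0^\infty\min(CN,1/u)^2du\le CN$. Thus $\delta^2\le CN$ and $\mathbb E\delta^2\le CN/m$. We let $E$ denote a constant multiple, which may change from line to line, of
$$\Omega^{d+3}/n+\Omega^{d+2}\delta^2+e^{-cR}.$$
It satisfies $\mathbb E[E]\le Cr_n$ and $E\le C\Omega^{2d+2}$.

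#### B.1.2 Intermediate result 2: A log-Sobolev inequality at discrete measures

**Lemma 7.** $\mathcal D\le C\mathcal I+\varepsilon$.

*Proof.* We first show that any $Z\succ0$, with diagonal part $Z^\circ$, satisfies
$$\mathcal D(Z\|Z^\circ)\le C\sum_j\|[D_j,Z]\|_Z^2. \tag{11}$$
Let $Z_s$ be the average of $e^{y\cdot D}Ze^{-y\cdot D}$ against the heat kernel of the torus at time $s$, so that $\partial_sZ_s=\sum_j[D_j,[D_j,Z_s]]$. By (iv) and (ii),
$$-\partial_s\mathcal D(Z_s\|Z^\circ)=\sum_j\|[D_j,Z_s]\|^2_{Z_s}\le\sum_j\|[D_j,Z]\|_Z^2.$$
The heat kernel at time one is bounded below by some $\theta>0$, and the uniform average of the conjugates of $Z$ is $Z^\circ$. Convexity gives $\mathcal D(Z_1\|Z^\circ)\le(1-\theta)\mathcal D(Z\|Z^\circ)$, which proves (11).

Let $W=M_{q^{-1/2}}$. By Lemma 6, $\|W\|+\|W^{-1}\|\le C$. Put $Z=WAW^*$, $Z'=WBW^*$ and $z=\int q^{-1}d\hat p\in[c,C]$. By (8),
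$$Z=\int q^{-1}\Pi\,d\hat p+O(\beta),\qquad Z^\circ=z\Lambda+O(\beta),\qquad Z'=\Lambda+O(\beta).$$
Since $(\partial_j+b_j)(q^{-1}\Pi)=q^{-1}[D_j,\Pi]$, we also have $WJ_jW^*=[D_j,Z]+O(\Omega\beta)$. As $Z\succeq c\beta$, (11) and (ii) give $\mathcal D(Z\|Z^\circ)\le C\mathcal I+\varepsilon$.

Both $Z^\circ$ and $zZ'$ equal $z\Lambda+O(\beta)$ and dominate $c\beta$, so both dominate $c(\Lambda+\beta)$. Moreover $Z\preceq CN(\Lambda+\beta)$. Differentiating $\mathcal D(Z\|\cdot)$ along the segment from $Z^\circ$ to $zZ'$ and using (iii), we get
$$\mathcal D(Z\|zZ')\le\mathcal D(Z\|Z^\circ)+CN^2\beta.$$
To conclude, $\mathcal D\le\mathcal D(A\|zB)$ because $\operatorname{Tr}A=\operatorname{Tr}B$, and $\mathcal D(A\|zB)\le\|W^{-1}\|^2\mathcal D(Z\|zZ')$ by (i). ∎

#### B.1.3 Intermediate result 3: Dissipation along the Langevin generator

**Lemma 8.** $\operatorname{Tr}[\mathbb L\rho\,(\log A-\log B)]\le-\frac34\mathcal I+\varepsilon$.

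*Proof.* By (6) and (iv), the left side equals
$$-\mathcal I+\sum_j\big(\langle J_j,\Sigma_{b_j\hat p}\rangle_A-\langle J_j,\Sigma_{b_jq}\rangle_B\big). \tag{12}$$
Fix $j$, let $M=M_{b_j}$, and set $V_\pm=2^{-1/2}(I\pm sM/2-s^2M^2/8)$. As $s\to0$,
$$\sum_\pm V_\pm^*V_\pm=I+\frac{s^2}8(2M^*M-M^2-M^{*2})+o(s^2),\qquad2V_\pm AV_\pm^*=A\pm sA_1+\frac{s^2}8A_2+o(s^2),$$
where
$$A_1=\tfrac12(MA+AM^*),\qquad A_2=(MA-AM^*)M^*-M(MA-AM^*).$$
Define $B_1,B_2$ in the same way. Since $\|M-M^*\|\le C\kappa$, we have $\|2M^*M-M^2-M^{*2}\|\le C\kappa$. By (8), $MA$ is within $O(\beta)$ of the Hermitian matrix $\Sigma_{b_j\hat p}$, and similarly for $MB$. Hence
$$A_1=\Sigma_{b_j\hat p}+O(\beta),\qquad B_1=\Sigma_{b_jq}+O(\beta),\qquad A_2,B_2=O(\beta).$$

Let $Q$ be the Hessian of $\mathcal D(\cdot\|\cdot)$ at $(A,B)$, a nonnegative quadratic form. Apply the second inequality of (i) to $V_\pm$ and compare the terms of order $s^2$:
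$$Q(A_1,B_1)+\tfrac14\big(\operatorname{Tr}A_2(\log A-\log B)+\operatorname{Tr}B_2-\langle A,B_2\rangle_B\big)\le C\kappa\mathcal D.$$
By (iii), the bracket has modulus at most $CN(\Omega+N)\beta$. So $Q(A_1,B_1)\le C\kappa\mathcal D+\varepsilon$. The Cauchy–Schwarz inequality for $Q$, applied to $(J_j,0)$ and $(A_1,B_1)$, gives
$$\langle J_j,A_1\rangle_A-\langle J_j,B_1\rangle_B\le\|J_j\|_A(C\kappa\mathcal D+\varepsilon)^{1/2}.$$
By (10), replacing $A_1,B_1$ by $\Sigma_{b_j\hat p},\Sigma_{b_jq}$ costs at most $CN\sqrt\beta\,\|J_j\|_A$. With Lemma 7, the sum in (12) is therefore at most $\mathcal I^{1/2}(C\kappa\mathcal I+\varepsilon)^{1/2}$. This is at most $\mathcal I/4+\varepsilon$ for small $c_0$. ∎

#### B.1.4 Intermediate result 4: Regularization and finite samples

**Lemma 9.** *On $\mathcal E$, we have $\mathbb LF_\beta\le-\frac12\mathcal I+E$ and $|F_\beta-\mathcal D|\le\frac12\mathcal D+E$.*

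*Proof.* On $\mathcal E$ we have $\hat B\succeq cB$. By (10),
$$\|\hat B-B\|_B\le\delta+C\alpha\sqrt{N\mathcal D}. \tag{13}$$

*First-order term of (7).* The matrix $Y=\mathbb L\rho$ is traceless, so this term is
$$\operatorname{Tr}Y(\log A-\log B)+\operatorname{Tr}Y(\log B-\log\hat B)-\alpha\langle Y,\rho-\hat B\rangle_{\hat B}.$$
By (iii), the last two terms are at most $C\|Y\|_B(\delta+\alpha\sqrt{N\mathcal D}+\sqrt{N\beta})$.

The norm $\|\cdot\|_B$ is equivalent to $\|\cdot\|_{\Lambda+\beta}$, which is a weighted $\ell^2$ norm of the matrix entries. The map $[D_j,\cdot]$ multiplies each entry by a factor of modulus at most $2\Omega$. So $\|Y\|_B\le C\Omega\sqrt{N\mathcal I}$ by (6) and (10). Since $\alpha\Omega N\le Cc_0$, Lemmas 7 and 8 bound the first-order term by
$$-\mathcal I/2+C\Omega^2N\delta^2+\varepsilon.$$

*Second-order term of (7).* Let $H_u=(\Gamma+u)^{-1}$ and $S_u=H_u-\alpha H_u\rho H_u$, so that $0\preceq S_u\preceq H_u$. The first two derivatives of $\rho\mapsto\operatorname{Tr}\rho H_u$ in a direction $Z$ are
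$$\operatorname{Tr}(ZS_u)\qquad\text{and}\qquad-2\alpha\operatorname{Tr}(ZH_uZS_u)\le0. \tag{14}$$
Integrating over $u\ge\beta$ shows that $-\operatorname{Tr}\rho\log(\Gamma+\beta)$ is concave, so its contribution is nonpositive.

For the entropy term, let $G_u=(\rho+u)^{-1}$. With all vectors evaluated at $x_i$,
$$\operatorname{Tr}\big[(G_u\partial_{ij}\rho)^2\big]\le\frac2{n^2}\Big(\langle\varphi,G_u\varphi\rangle\langle\partial_j\varphi,G_u\partial_j\varphi\rangle+|\langle\varphi,G_u\partial_j\varphi\rangle|^2\Big). \tag{15}$$
By Cauchy–Schwarz, the sum over $i,j$ is at most $C\Omega^2\operatorname{Tr}(\rho G_u)/(nu)$. As $\operatorname{Tr}\rho G_u\le\min(N,1/u)$, its integral over $u\ge\beta$ is at most $C\Omega^{d+3}/n$. This proves the first claim.

*Values.* We have $F_\beta=\mathcal D(A\|\hat B)+\beta\operatorname{Tr}\log(\hat B/\beta)$, where the last term lies in $[0,\varepsilon]$. Also
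$$\mathcal D(A\|\hat B)-\mathcal D=\operatorname{Tr}(A-B)(\log B-\log\hat B)+\mathcal D(B\|\hat B).$$
The modulus of the right side is at most $C\|A-B\|_B\|\hat B-B\|_B+C\|\hat B-B\|_B^2$. By (10) and (13), this is at most $\mathcal D/2+CN\delta^2$. ∎

#### B.1.5 Intermediate result 5: Small eigenvalues

We return to the untruncated features, for which (14) and (15) remain valid. Set $\eta=e^{-m^6}$.

**Lemma 10.** *On $\mathcal E$, we have $\mathbb L(F_\eta-F_\beta)\le\frac14\mathcal I+E$ and $|F_\eta-F_\beta|\le E$.*

*Proof.* Write
$$F_\eta-F_\beta=\operatorname{Tr}(\phi_\eta-\phi_\beta)(\rho)+\int_\eta^\beta\operatorname{Tr}\rho H_u\,du.$$

*Cross term.* By (7) and (14), both $\operatorname{Tr}\rho H_u$ and $\mathbb L\operatorname{Tr}\rho H_u$ are at most $C\sup_z\langle z,H_uz\rangle$, where $z$ ranges over the values of $\varphi$, $\partial_j\varphi$ and $L\varphi$.

For $u\ge u_0$ we have $\Gamma+u\succeq c(\Lambda+u)$, so (5) bounds the supremum by $C\Omega^Cu^{-1/2}$. For $u<u_0$ we use $H_u\preceq(u_0/u)H_{u_0}$. Both integrals are thus at most
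$$C\Omega^C\big(\sqrt\beta+\sqrt{u_0}\log(1/\eta)\big)\le E.$$

*Entropy term.* Since $|\phi_\eta-\phi_\beta|(s)\le2\sqrt{\beta s}$, its modulus is at most $\varepsilon$ by (5). Its gradient in $\rho$ is $-\ell$, where $\ell=\int_\eta^\beta G_udu$. The first-order term of (7) is therefore
$$-2\sum_j\int\langle\partial_j\varphi,\ell\,\partial_j\varphi\rangle\,d\hat p-2\operatorname{Re}\int\langle L\varphi,\ell\varphi\rangle\,d\hat p. \tag{16}$$
The second integral is at most $C\Omega^2(\operatorname{Tr}\rho\ell^2)^{1/2}\le\varepsilon$ in modulus, because $s\log^2(1+\beta/s)\le C\sqrt{\beta s}$.

The second-order term is the integral over $[\eta,\beta]$ of the left side of (15), summed over $i,j$. Since $\Pi(x_i)\preceq n\rho$, at each particle we have
$$\langle\varphi,G_u\varphi\rangle\le n,\qquad|\langle\varphi,G_u\partial_j\varphi\rangle|^2\le n\langle\partial_j\varphi,G_u\rho G_u\partial_j\varphi\rangle.$$
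So the first part of (15) is absorbed by the first term of (16). As $\int_\eta^\beta G_u\rho G_udu\preceq\beta G_\beta$, we obtain
$$\mathbb L\operatorname{Tr}(\phi_\eta-\phi_\beta)(\rho)\le\varepsilon+2\sum_j\sum_{r,s}\frac\beta{\mu_r+\beta}\,\mu_s|(D_j)_{rs}|^2.$$
Here the entries are taken in an orthonormal eigenbasis $(e_r)$ of $\rho$, with eigenvalues $\mu_r$, and $s$ ranges over the indices with $\mu_s>0$. We split the sum into three parts.

- The terms with $\mu_r\ge\beta^{1/2}$ contribute at most $C\Omega^2\beta^{1/2}$.
- The terms with $\mu_s\le\beta^{1/4}$ contribute at most $2\beta^{1/8}\sum_\omega|\omega|^2(\rho^{1/2})_{\omega\omega}\le\varepsilon$.
- In the remaining terms, $\mu_r<\beta^{1/2}$ and $\mu_s>\beta^{1/4}$, so $\mu_s-\mu_r\ge\mu_s/2$.

For these remaining terms, the identity $(J_j)_{rs}=(\mu_s-\mu_r)(D_j)_{rs}+(\Sigma_{b_j\hat p})_{rs}$ gives
$$\mu_s|(D_j)_{rs}|^2\le\frac8{\mu_s}\big(|(J_j)_{rs}|^2+|(\Sigma_{b_j\hat p})_{rs}|^2\big).$$
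The functions $\langle e_s,\varphi\rangle/\sqrt{\mu_s}$ are orthonormal in $L^2(\hat p)$. Bessel's inequality gives $\sum_s|(\Sigma_{b_j\hat p})_{rs}|^2/\mu_s\le C\mu_r$. Summing over $\mu_r<\beta^{1/2}$ yields at most $C\beta^{1/4}\operatorname{Tr}\rho^{1/2}\le\varepsilon$.

Finally, the weight of $|(J_j)_{rs}|^2$ in $\mathcal I$ is
$$\frac1{\mu_s-\mu_r}\log\frac{\mu_s+\beta}{\mu_r+\beta}\ge\frac{\log(\beta^{-1/4}/2)}{\mu_s}\ge\frac{64}{\mu_s}.$$
The terms in $J_j$ therefore contribute at most $\mathcal I/4$. ∎

#### B.1.6 Final proof of Theorem 1

The estimates on values in Lemmas 9 and 10, applied with $\Gamma=\tau$ and $u_0=\eta=0$, give $|\mathrm{KKL}(\hat p\|q)-\mathcal D|\le\varepsilon$. Combining this with Lemmas 7, 9 and 10, we find that on $\mathcal E$ the function $f=F_\eta$ satisfies, for all $X$,
$$\mathbb Lf\le-c\,\mathrm{KKL}(\hat p\|q)+E,\qquad|f-\mathrm{KKL}(\hat p\|q)|\le\tfrac12\mathrm{KKL}(\hat p\|q)+E. \tag{17}$$

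It remains to compare $F_\eta$ with $F$. Suppose that the $n+m$ points are at mutual distances at least $e^{-m^3}/2$. For one of them, $z$, consider
$$g_z(x)=\prod_{z'\ne z}\frac{e^{ix^j}-e^{iz'^j}}{e^{iz^j}-e^{iz'^j}},$$
where $j=j(z,z')$ is a coordinate in which $z$ and $z'$ are farthest apart. This trigonometric polynomial equals one at $z$ and vanishes at the other points. Its degree is at most $2m$ and its coefficients have $\ell^1$ norm at most $e^{Cm^4}$, so its RKHS norm is at most $e^{Cm^4}$. Pairing any linear combination of the feature vectors with the $g_z$, and using $\alpha\ge e^{-m}$, shows that $K$ and $K_X$ have all eigenvalues above $e^{-m^5}$.

As in (3),
$$F_\eta-F=\operatorname{Tr}(\phi_\eta-\phi_0)(K_X)-\operatorname{Tr}\big(I_\alpha K\log(I+\eta K^{-1})\big).$$
The functions $\phi_\eta(w)-\phi_0(w)$ and $w\log(1+\eta/w)$ are holomorphic and bounded by $\sqrt\eta$ on $\{\operatorname{Re}w>0,\ |w|<3\}$. By Cauchy's formula, $F_\eta-F$ and its first two derivatives in $X$ are at most $\sqrt\eta\,e^{Cm^5}\le e^{-m^5}$.

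Let $\chi$ be a smooth cutoff, equal to one on separated configurations and to zero when some distance is below $e^{-m^3}/2$. A product over pairs of points achieves this with $\|\chi\|_{C^2}\le e^{Cm^3}$. Then
$$\tilde F=F_\eta+\chi\,(F-F_\eta)$$
is smooth and within $e^{-m^4}$ of $F_\eta$ in $C^2$. So $\tilde F$ satisfies (17) everywhere. It equals $F$ on the open set of separated configurations, which proves the theorem. ∎

### B.2 Proofs of Theorem 2 and Corollary 3

**Smoothness of $\tilde F$.** Write $\rho=\Psi\Psi^*$, where $\Psi$ has columns $\varphi(x_i)/\sqrt n$. Let primes denote derivatives along a unit direction in $X$. Then $\|\Psi'\|_{\rm HS}^2+\|\rho''\|_1\le C\Omega^2/n$. Since $\|G_u^{1/2}\Psi\|\le\min(1,u^{-1/2})$, we get
$$\|\rho'\|^2_{\rho+\eta}\le C\Omega^2\log(1/\eta)/n.$$
By (14), the second derivative of the cross term in the direction $\rho'$ has modulus at most $2\alpha\|\rho'\|^2_{\Gamma+\eta}\le2\|\rho'\|^2_{\rho+\eta}$. The gradient of $F_\eta$ in $\rho$ has operator norm at most $C\log(1/\eta)$.

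Therefore $\|n\nabla^2\tilde F\|\le C\Omega^2m^6\le m^7$. By periodicity, each partial derivative of $n\tilde F$ is at most $Cm^7$ in modulus.

**Entropy of the joint law.** Condition on a sample in $\mathcal E$, and run (2) with $\tilde F$ in place of $F$. The update map is a diffeomorphism and decreases $\tilde F$, since $\gamma m^7\le1/2$. Let $h_l$ be the density of $X_l$ with respect to $q^{\otimes n}$. The change of variables formula gives
$$\begin{aligned}\log\frac{h_{l+1}(X_{l+1})}{h_l(X_l)}&=-\log\det\big(I-\gamma n\nabla^2\tilde F(X_l)\big)+\log\frac{q^{\otimes n}(X_l)}{q^{\otimes n}(X_{l+1})}\\&\le\gamma n\big(\mathbb L\tilde F(X_l)+C\gamma m^{14}\big).\end{aligned} \tag{18}$$
By (17) and $\gamma\le m^{-15}$, the right side is at most $\gamma n(-c\tilde F(X_l)+E)$. We have $\mathbb E\log h_l(X_l)\ge0$ and $\mathbb E\log h_0(X_0)=n\,\mathrm{KL}(p_0\|q)$. Summing (18) and using the monotonicity of $\tilde F$,
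$$c\,\mathbb E\tilde F(X_l)\le\mathrm{KL}(p_0\|q)/t+E.$$
With the second part of (17), this gives the claimed bound for the modified iterates.

**Return to $F$.** Since $\mathbb L\tilde F\le E\le C\Omega^{2d+2}$, (18) also gives, for $t\le m$, the pointwise bound
$$\log h_l\le m^2+Cm^2\Omega^{2d+2}\le m^{5/2}.$$
The set of non-separated configurations has $q^{\otimes n}$-measure at most $Cm^2e^{-dm^3}$. There are at most $me^m$ steps. By a union bound, all iterates are separated with probability at least $1-1/m$, and they then coincide with the iterates of (2).

On the exceptional events, of total probability at most $2/m$, we use
$$\mathrm{KKL}(\hat p\|q)\le-\operatorname{Tr}\rho\log(c\Lambda)\le C\log\Omega.$$
Averaging over the sample proves the bound for (2).

**The flow.** For the flow, (18) becomes $\frac d{dt}\log h_t(X_t)=n\mathbb L\tilde F(X_t)$. Particles move at speed at most $Cm^7$. It thus suffices to check that all distances involving a particle exceed $2e^{-m^3}$ at $m^9e^{m^3}$ equally spaced times. The union bound still applies when $d\ge2$. ∎

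**Proof of Corollary 3.** In case 1 take $\Omega=\sigma^{-1}(C\log n)^{1/a}$, and in case 2 take $\Omega=c_0/\sigma^2$.

In case 3 take $\Omega=\sigma^{-1}\log n$, so that $\kappa=2\sigma\log n$. Let $\tilde q\propto e^V$, where $V$ is the Fourier series of $\log q$ truncated to $|\zeta|\le1/\kappa$. The norm $\|\cdot\|_*$ is submultiplicative, so (9) holds for $\partial_j\log\tilde q$ and $\tilde q^{-1/2}$, uniformly in $n$. Moreover $\xi=\|\log(q/\tilde q)\|_\infty$ decays faster than any power of $n$.

Run the proof with $\tilde q$ in place of $q$, the sample still being drawn from $q$. Lemma 5 is unchanged, and $\delta$ increases by at most $C\sqrt N\xi$. Replacing $\tilde q$ by $q$ in the conclusion changes each divergence by at most $\xi$, by (iii). ∎

### B.3 Proof of Theorem 4

Partition the torus into $M$ cubes of side $r$. In this proof $C$ depends only on $d$. For each cube $Q$, fix a unit-norm function $g_Q$ of the RKHS vanishing outside $Q$. Then $|g_Q|\le1$. Since $q$ has full support, $\nu=\min_Q\int g_Q^2dq$ is positive, and $q(Q)\ge\nu$ for every $Q$.

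**Filling a nearly empty cube.** Suppose that adjacent cubes satisfy $p(Q)\ge\theta$ and $p(Q')\le s\le1/2$. Let
$$\tilde p=p|_{Q^c}+p(Q)\,q(\cdot\mid Q'),\qquad p'=(1-s)p+s\tilde p.$$
Then $W_\infty(p,p')\le Cr$ and $W_2^2(p,p')\le Csr^2$.

Put $\Gamma=\alpha\Sigma_p+(1-\alpha)\Sigma_q$ and $C_1=\max\{1/\alpha,1/(\nu(1-\alpha))\}$. We have $\Sigma_{\tilde p}\preceq C_1\Gamma$ and $\alpha\Sigma_{p'}+(1-\alpha)\Sigma_q\succeq(1-s)\Gamma$. Monotonicity of the logarithm and (v) give
$$\mathcal F(p')\le2s+\mathcal D(\Sigma_{p'}\|\Gamma)\le\mathcal F(p)+s\big(2+\log C_1-\mathcal D(\Sigma_{\tilde p}\|\Sigma_{p'})\big).$$
The projection on $g_{Q'}$ has probability at least $\nu\theta$ under $\Sigma_{\tilde p}$, and at most $2s$ under $\Sigma_{p'}$. Data processing yields
$$\mathcal D(\Sigma_{\tilde p}\|\Sigma_{p'})\ge\nu\theta\log\frac1{2s}-1.$$
Consequently,
$$\mathcal F(p')\le\mathcal F(p)-s\qquad\text{when}\qquad s=\psi(\theta):=\tfrac12\exp\Big(-\frac{4+\log C_1}{\nu\theta}\Big). \tag{19}$$

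Define the decreasing sequence $\theta_0=1/M$, $\theta_{j+1}=\psi(\theta_j)$. If some cube has mass below $\theta_M$, follow a simple path $Q_0,Q_1,\dots$ to it from a cube of maximal mass. At the first $j$ with $p(Q_{j+1})<\theta_{j+1}$, (19) applies with $s=\theta_{j+1}\ge\theta_M$.

**Moving toward the target.** Otherwise every cube has mass at least $s=\theta_M$. Couple the vectors $(p(Q))_Q$ and $(q(Q))_Q$, and route the coupling along shortest paths. This gives flows $f_{QQ'}\ge0$ between adjacent cubes. The outflow from each cube is at most one, and the total flow is at most $C/r$.

Move the mass $sf_{QQ'}$ from $p(\cdot\mid Q)$ to $p(\cdot\mid Q')$, which is feasible because $p(Q)\ge s$. The result is $(1-s)p+s\sum_Qq(Q)p(\cdot\mid Q)$. Rearranging a total mass $s$ within cubes turns it into $p'=(1-s)p+sq$. Using the convexity of $\mathcal F$,
$$W_\infty(p,p')\le Cr,\qquad W_2^2(p,p')\le Csr,\qquad\mathcal F(p')\le(1-s)\mathcal F(p). \tag{20}$$

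**Conclusion.** Since $\mathcal F\le\log(1/\alpha)$ and $r$ can be arbitrarily small, (19) and (20) prove the first claim.

For the second claim, minimizers exist by compactness and lower semicontinuity, and $\mathcal F(p_l)$ is non-increasing. When $Cr^2\le h$, testing the minimization with $p'$ gives
$$\mathcal F(p_{l+1})\le\mathcal F(p_l)-\theta_M\min\{1/2,\ \mathcal F(p_l)-Cr/h\}.$$
Hence $\lim_l\mathcal F(p_l)\le Cr/h$ for arbitrarily small $r$, so the limit is zero. Pinsker's inequality gives $\|\Sigma_{p_l}-\Sigma_q\|_1\to0$. The entries of $\Sigma_p$ are positive multiples of the Fourier coefficients of $p$, so $p_l\to q$ weakly. ∎
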